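\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Pool Testing of High-Risk Individuals with a Limited Low-Risk Supply}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
High-risk individuals can be pool-tested at almost the entropy bound if they are mixed with enough low-risk ones. We ask what a given supply of low-risk samples can achieve. Statuses are independent, algorithms are adaptive and error-free, and the cost is the expected number of tests.\smallskip

Take $n$ individuals of risk at least $(3-\sqrt5)/2$, and $N$ others of whom $\mu$ are positive on average. We prove an explicit water-filling lower bound for all algorithms, and give an algorithm that meets it up to $O(\mu+\sqrt n+\log^2(N+2))$ tests. Ungar's cut-off theorem is the case $N=0$.\smallskip

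When this error term is $o(n)$, we also find the exact supply needed for efficiency to tend to $100\%$, for every common risk $x\in[1/4,1/2)$ of the $n$ individuals. For $x>1/4$ it is $2(1-x)-h(x)$ bits of low-risk entropy per high-risk individual, where $h$ is the binary entropy. At $x=1/4$ it drops discontinuously, from about $0.689$ to about $0.089$.

\keywords{Pool Testing, Stratified Populations, Information Theory, Lower Bounds, Adaptive Testing Strategies}
\end{abstract}

\section{Introduction}

This paper studies pool testing in a population with a high-risk and a low-risk stratum. The \emph{efficiency} of an algorithm is the entropy of the population divided by the expected number of tests.

Brier, Dervishi, G\'eraud-Stewart, Naccache and Yifrach-Stav \cite{brier} describe algorithms of efficiency at least $99\%$ for homogeneous populations of risk below $1/2$, except in two windows of risk levels, around $0.38$ and around $0.25$. They cover these windows by mixing in low-risk individuals, of whom they assume there are enough.

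Two questions remain. How many are enough? And what is the best one can do with fewer? Both call for lower bounds stronger than entropy, valid for arbitrary overlapping pools. We prove such bounds, together with algorithms that match them when the low risks are small.

\subsection{Spare Entropy and Main Results}

There are $n\ge1$ \emph{high-risk} individuals, positive with probabilities $x_i\in[1/4,1)$, and a \emph{background} of $N\ge0$ individuals, positive with probabilities $y_j\in(0,1)$. All statuses are independent. A test on a pool is positive exactly when the pool has a positive member. Let $\OPT$ be the least expected number of tests of an adaptive algorithm that always finds every status in both strata.

Logarithms are binary, $h$ is the binary entropy, and $z_+=\max(z,0)$. Put $q_i=1-x_i$ and
\begin{gather*}
Q=\sum_i q_i,\qquad H_0=\sum_j h(y_j),\qquad H=H_0+\sum_i h(q_i),\\
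\mu=\sum_j y_j,\qquad \Delta=\mu+\sqrt n+\log^2(N+2),\qquad \gamma=\frac{3-\sqrt5}{2}\approx0.382 .
\end{gather*}

Here is the idea behind our formula. Suppose that each pool holds one high-risk individual, and is topped up from the background until it is negative with probability $r$. Individual $i$ needs a negative test with probability $q_i$, and so accounts for $q_i/r$ tests. These deliver $q_ih(r)/r$ bits, of which only $h(q_i)$ concern $i$. The amount to spare for the background is
\[
\kappa_r(q_i)=\Bigl(q_i\frac{h(r)}{r}-h(q_i)\Bigr)_+ .
\]
Since $h(u)/u$ is strictly decreasing, $\kappa_r(q_i)$ is non-increasing in $r$, and is positive exactly when $q_i>r$.

Define the \emph{level} of the population as the least $r\ge1/2$ with $\sum_i\kappa_r(q_i)\le H_0$. It is at most $\max(1/2,\max_iq_i)$. At this level, set
\[
S=H_0-\sum_i\kappa_r(q_i),\qquad F=\sum_i\max\Bigl(1,\frac{q_i}{r}\Bigr)+S .
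\]
By continuity, $S=0$ unless $r=1/2$. If all $x_i$ equal some $x<1/2$, then $F=H$ when $H\ge2Q$. Otherwise $F$ is the solution in $[n,2Q)$ of
\[
F\cdot h(Q/F)=H .
\]
All constants implied by $O(\cdot)$ are absolute.

\begin{theorem}\label{t1}
If $x_i\ge\gamma$ for all $i$, then for every background
\[
F\le\OPT\le F+O(\Delta).
\]
\end{theorem}

\begin{theorem}\label{t2}
For every $x>1/4$ there is $r_x>1/2$ such that $F\le\OPT\le F+O(\Delta)$ whenever $x_i\ge x$ for all $i$ and the level is at most $r_x$.
\end{theorem}

\begin{theorem}\label{t3}
Let $x_i=1/4$ for all $i$, and put $\delta=(9/10-H/n)_+$. For an absolute constant $c>0$,
\[
c\,\delta^2n\le\OPT-H\le O(\delta n+\Delta).
\]
\end{theorem}

\begin{corollary}\label{cor}
Fix $x\in[1/4,1/2)$ and let all $x_i=x$. Let $n\to\infty$ with $H_0/n\to\rho<\infty$ and $\Delta=o(n)$. The optimal efficiency $H/\OPT$ tends to $1$ if and only if $\rho\ge\rho^\star(x)$, where
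\[
\rho^\star(x)=\begin{cases}2(1-x)-h(x)&\text{if }x>1/4,\\ 9/10-h(1/4)&\text{if }x=1/4.\end{cases}
\]
\end{corollary}

Thus $\rho^\star$ jumps by exactly $3/5$ at $x=1/4$, a point inside the second window of \cite{brier}.

The lower bounds hold for all finite sizes and all background risks. The upper bounds are useful when those risks are small. If all $y_j\le y$ then $\mu\le H_0/\log(1/y)$, so in the corollary it suffices that $y\to0$ and $\log N=o(\sqrt n)$.

\subsection{Context and Related Work}

\paragraph{Lower bounds.}
Pool testing was introduced by Dorfman \cite{dorfman}, and the bound $\OPT\ge H$ goes back to Sobel and Groll \cite{sobel}. Ungar \cite{ungar} proved that individual testing is optimal for a homogeneous population of risk at least $\gamma$. This answers the conjecture on individual testing stated in \cite{brier}. Yao and Hwang \cite{yh1} study when an individual of a non-homogeneous population should be tested alone. Other improvements on the entropy bound, such as \cite{ajm}, concern non-adaptive tests.

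Theorem~\ref{t1} joins Ungar's theorem ($N=0$) to the entropy bound ($r=1/2$). We know of no earlier determination of the optimum between these two ends.

\paragraph{Algorithms.}
For homogeneous risk at most $1/2$, Aldridge \cite{aldridge} obtains efficiency above $95\%$. For unequal risks, Li et al.\ \cite{li} use $2H$ tests, and Kealy, Johnson and Piechocki \cite{kealy} essentially $H$ tests, plus in both cases a constant per expected positive. In our setting that overhead has order $n$, which is the size of the whole effect. Our overhead $\mu$ counts only background positives.

Pooling one high-risk individual with several low-risk ones, and re-pooling it when its result is masked, is the idea of algorithms $\mathcal M_1$ and $\mathcal M_{4,n}$ of \cite{brier}. We combine it with the posterior-based search of Horstein \cite{horstein}, generalised as posterior matching in \cite{sf}, and with the randomised rounding of Burnashev and Zigangirov \cite{bz}. Teo and Scarlett \cite{teo} apply noisy search to pool testing with faulty tests. Here the tests are perfect. The high-risk individuals play the part of the noise, and their statuses are read off when the search ends.

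\section{Preliminaries}

\subsection{Two Conservation Laws}

An individual is \emph{cleared} once it has been in a negative test. For the $t$-th test, let $k_t$ be the number of uncleared high-risk individuals in the pool. Let $\pi_t$ be the probability that the test is negative, given the past and the choice of the pool. Every correct algorithm satisfies
\begin{equation}\label{laws}
\E\sum_t h(\pi_t)=H,\qquad \E\sum_t k_t\pi_t=Q .
\end{equation}
The first identity is the chain rule, because for fixed coins the outcomes and the statuses determine each other. The second counts cleared high-risk individuals. Every negative individual is eventually cleared, since otherwise making it positive would change no outcome.

For $1/2\le r\le3/4$ write $L=\log\frac1{1-r}$ and $\ell=\log\frac r{1-r}$. The binary relative entropy satisfies
\begin{equation}\label{tangent}
L-h(\pi)=\ell\pi+D(\pi\|r),\qquad 0\le D(\pi\|r)\le\frac{(\pi-r)^2}{r(1-r)\ln2}\le8(\pi-r)^2 .
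\end{equation}

\subsection{Monotonicity}

By fixing the coins and deleting tests whose outcome is known, we see that $\OPT$ is attained by a finite deterministic tree. We also need the following form of the monotonicity of Yao and Hwang \cite{yh2}.

\begin{lemma}\label{mono}
Lowering the risk of an individual does not increase $\OPT$.
\end{lemma}

\begin{proof}
Simulate the higher risk by taking the OR of the individual's status with an independent biased coin, and run an optimal algorithm for the higher risk. If the coin is $0$, change nothing. If it is $1$, skip the tests containing the individual, answering them as positive, and test the individual alone at the end. At least one test is skipped, because every individual occurs in a test on every branch. \qed
\end{proof}

\section{Stratified Population Algorithms}

\subsection{Basic Algorithm}

\subsubsection{Algorithm $\mathcal B_1$.}
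Let $r$ be the level. High-risk individuals with $q_i\le r$ are tested alone. Each costs one test, as in $F$, and has $\kappa_r(q_i)=0$. We therefore remove them and assume $r<q_i\le3/4$ for all $i$. Then
\[
F=Q/r+S,\qquad S=H-Qh(r)/r\ge0 .
\]

The high-risk individuals wait in a queue. The algorithm works in \emph{rounds}. At the start of each round, the unclassified individuals are independent and have their original risks.

Let $b_1,\dots,b_m$ be the unclassified background. The round looks for the index $J$ of its first positive member, with $J=m+1$ if there is none. The \emph{prefix} $P_j=\{b_1,\dots,b_j\}$ is positive exactly when $J\le j$. By convention $P_0$ is negative and $P_{m+1}$ is positive. Let $p$ be the current posterior law of $J$, updated by Bayes' rule, and call $p(1)+\dots+p(j)$ the \emph{mass} of $P_j$.

Suppose that all $p(j)<1/4$ and that $0<\beta\le1/2$. There are unique $j\le m$ and $\lambda\in(0,1]$ with $p(j)>0$ and
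\[
\beta=p(1)+\dots+p(j-1)+\lambda p(j).
\]
A \emph{$\beta$-prefix} is $P_j$ with probability $\lambda$, and $P_{j-1}$ otherwise. Its expected mass is $\beta$.

A round repeats the first applicable step of the following list.
\begin{enumerate}
\item If some $p(j)\ge1/4$, test $P_{j-1}$ and $P_j$. If this shows that $J=j$, end the round.
\item If the queue is not empty, draw an individual $i$ and test it together with a $(1-r/q_i)$-prefix.
\item Test a $\frac12$-prefix alone.
\end{enumerate}

At the end of the round, the background is classified up to index $\min(J,m)$. Call a step of type 2 \emph{masked} if its prefix was positive. We now know which steps were masked. An unmasked step gives the status of its high-risk individual. The individual of a masked step is re-pooled, that is, returned to the queue.

Given the statuses found, the outcomes do not depend on the unclassified individuals, so the next round starts as required. Once the background is exhausted, the individuals left in the queue are tested alone. We call these the \emph{final} tests.

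There are at most $N$ rounds. Their lengths are bounded, since each step draws from the queue, eliminates a value of $J$, or ends the round.

\subsection{Complexity Analysis}\label{analysis}

\begin{proposition}\label{upper}
If all $x_i\ge1/4$, then $\mathcal B_1$ uses at most $F+O(\Delta)$ tests on average.
\end{proposition}

\begin{proof}
Let $T_1,T_2,T_3$ count the tests made in the three types of step, let $T_4$ count the final tests, and let $T$ be the total. Every round but the last finds a background positive, so the expected number of rounds is at most $\mu'=\mu+1$. A step of type 1 ends its round with probability at least $1/4$. Hence $\E T_1\le8\mu'$.

\paragraph{Rounding errors.}
In a step of type 2 or 3, the mean of $\pi_t$ over the choice of prefix is $\bar\pi_t=r$ or $\bar\pi_t=1/2$ respectively. Its variance is at most $\lambda p(j)^2$, and $\pi_t\ge\bar\pi_t-p(j)\ge1/4$.

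With probability at least $\lambda/4$, the prefix $P_j$ is chosen and the test is negative, so that $p(j)$ falls to $0$. The new posterior $p'$ therefore has $\E\|p'-p\|_2^2\ge\lambda p(j)^2/4$, given the past. Within a round, $p$ is a martingale with $\|p\|_2\le1$, so its squared increments have expected sum at most $1$. Thus
\begin{equation}\label{round}
\E\sum_{\text{types }2,3}(\pi_t-\bar\pi_t)^2\le4\mu' .
\end{equation}

\paragraph{Counting tests.}
Let $Z=\sum_{\text{final}}\kappa_r(q_i)$ be the spare entropy wasted by the final tests. Since $\kappa_r(q_i)\le3/2-h(1/4)<1$, we have $0\le Z\le T_4$. The second law in \eqref{laws} reads
\[
r\,\E T_2+\E\sum_{\text{final}}q_i=Q ,
\]
so $\E(T_2+T_4)\le Q/r$. The first law, with \eqref{tangent} and \eqref{round}, gives
\begin{align*}
H&\ge h(r)\,\E T_2+\E T_3+\E\sum_{\text{final}}h(q_i)-32\mu'\\
&=Qh(r)/r-\E Z+\E T_3-32\mu' .
\end{align*}
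Hence $\E T_3\le S+\E Z+32\mu'$, and
\begin{equation}\label{total}
\E T\le F+\E Z+40\mu' .
\end{equation}
It remains to show that $\E Z=O(\Delta)$. We bound $Z$ separately on two events.

\paragraph{The event $T_3>0$.}
The queue was empty during some round, and after that round only its masked individuals remained. So $Z\le T_4\le G_{\max}$, the largest number of masked steps in a round.

Fix a round, condition on $J=j$, and let $G$ count its masked steps so far. A test multiplies $1/p(j)$ by
\[
\frac{\Pr(\text{outcome}\mid\text{past, pool})}{\Pr(\text{outcome}\mid\text{past, pool},\,J=j)} .
\]
This factor has conditional mean at most $1$. In a masked step it equals $1-\pi_t\le3/4$. So $(4/3)^G/p(j)$ is a supermartingale.

Averaging over $j$ gives $\E(4/3)^G\le N+1$ at the end of the round. Summing over rounds gives $\E(4/3)^{G_{\max}}\le(N+1)^2$. By Jensen's inequality, $\E G_{\max}=O(\log(N+2))$.

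\paragraph{The event $T_3=0$.}
Let $I$ be minus the logarithm of the probability of the realised statuses, and let $V$ be the number of negative high-risk individuals. Put
\[
Y=I-aV,\qquad a=h(r)/r,
\]
so that $\E Y=S\ge0$. We can write $Y$ as a sum over tests. Each test contributes minus the logarithm of the conditional probability of its outcome, less $a$ times the number of high-risk individuals it clears.

Given the past, before any prefix is chosen, this contribution has bounded second moment. Its mean is at most $1$ for types 1 and 3. By concavity of $h$, it is at most $h(r)-ar=0$ for type 2. It equals $-\kappa_r(q_i)$ for a final test.

Let $R$ be the sum of the contributions after subtracting these conditional means. It is the terminal value of a martingale, so $\E R^2=O(\E T)$. When $T_3=0$ we have $Y\le T_1-Z+R$, and hence
\begin{equation}\label{waste}
Z\le T_1+|R|+|Y-\E Y|-\E Y .
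\end{equation}

The variable $Y$ is also a sum of independent terms, one per individual. Treating separately the $y_j$ above and below $(N+2)^{-2}$, we obtain
\[
\operatorname{Var}Y=O\Bigl(n+\mu+\sum_jy_j\log^2y_j\Bigr)=O\bigl(n+\mu'\log^2(N+2)\bigr)=O(\Delta^2).
\]
In the same way $H_0=O(\mu'\log(N+2))$. So \eqref{total} and $Z\le n$ give $\E T=O(\Delta^2)$. By Cauchy--Schwarz, $\E|R|+\E|Y-\E Y|=O(\Delta)$. Adding the two events gives $\E Z=O(\Delta)$. \qed
\end{proof}

\subsection{A Pairwise Algorithm at Risk $1/4$}

\subsubsection{Algorithm $\mathcal B_2$.}
Let all $x_i=1/4$, and put all high-risk individuals in the queue. We keep the rounds of $\mathcal B_1$, and replace step 2 by a topped-up version of the pairwise algorithm $\mathcal A_2$ of \cite{brier}.
\begin{enumerate}
\item[$2'$.] If the queue has at least two individuals, draw $A$ and $B$ and test them together with a $\frac19$-prefix. If this test is positive, test $A$ alone.
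\end{enumerate}
If $A$ is found positive, nothing has been learnt about $B$, who is re-pooled at once. If the first test is positive and $A$ is negative, $B$ waits for the end of the round. It is then re-pooled if the step was masked, and declared positive otherwise.

\begin{proposition}\label{upper2}
With $\delta$ as in Theorem~\ref{t3}, $\mathcal B_2$ uses at most $H+O(\delta n+\Delta)$ tests on average.
\end{proposition}

\begin{proof}
We follow Section~\ref{analysis}. The first test of step $2'$ is negative with probability $\pi\in[1/4,9/16]$, of mean $\frac9{16}\cdot\frac89=\frac12$. The proof of \eqref{round} applies to it unchanged. The second test is positive with probability $1/(4(1-\pi))$, which is within $\frac87|\pi-\frac12|$ of $\frac12$.

So the tests of steps $2'$ and 3 fall short of one bit each by $O(\mu')$ in expected total. The first law gives
\[
\E T\le H+\E T_4+O(\mu').
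\]

If $T_3>0$ then $T_4\le G_{\max}+1$. The first test of a masked step still multiplies $1/p(j)$ by at most $3/4$, and every other test by a factor of mean at most $1$. Hence $\E G_{\max}=O(\log(N+2))$.

For $T_3=0$, take $a=6/5$, so that $\E Y=H-9n/10\ge-\delta n$. Treat step $2'$ as a single contribution to $Y$. On average it makes $3/2$ tests and clears $\frac34+\frac12=\frac54$ high-risk individuals. Its mean is therefore at most $\frac32-\frac65\cdot\frac54=0$. A final test has mean $h(1/4)-9/10<-0.08$. Thus \eqref{waste} holds with $Z=0.08\,T_4$, and the same variance bounds give $\E T_4=O(\delta n+\Delta)$. \qed
\end{proof}

\section{Lower Bounds}

If every pool held at most one high-risk individual, \eqref{laws} and \eqref{tangent} would give at once
\begin{equation}\label{dual}
L\cdot\OPT\ge H+\ell Q .
\end{equation}
The difficulty is that a negative pool may clear two or more of them. However, a positive test on a pair makes later tests on that pair unbalanced. The next lemma accounts for this debt, whatever the algorithm does in between.

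\subsection{The Debt of a Positive Pair}

\begin{lemma}\label{debt}
Let $\max_iq_i\le q<1$, $0\le\theta\le q$ and $s\ge0$. Define
\begin{multline*}
g_k(\pi)=k\pi+s\min\bigl\{q^k-\pi,\;k(\theta-\pi q^{1-k})_+\bigr\}\\
-s\,\mathbf 1_{k=2}\,\bigl(1-q-(1-\theta)(1-\pi)\bigr)_+ .
\end{multline*}
Every correct finite deterministic algorithm satisfies $\pi_t\le q^{k_t}$ for all $t$, and
\[
Q\le\E\sum_tg_{k_t}(\pi_t).
\]
\end{lemma}

\begin{proof}
Write the status of high-risk individual $i$ as $u_i\vee u_i'$. These bits are independent, with $\Pr(u_i=0)=q$ and $\Pr(u_i'=0)=q_i/q$. Let $w$ collect all the $u_i'$ and the background statuses. A \emph{configuration} is a pair $\omega=(u,w)$ of positive probability.

Fix a node of the tree, and let $\mathcal C$ be the set of configurations reaching it. An uncleared individual $i$ has occurred only in positive tests, so $\mathcal C$ is closed under raising $u_i$ from $0$ to $1$. The configurations that make the next test negative form a set
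\[
\mathcal N=\{\omega\in\mathcal C:\ u_i=0\text{ for all }i\in K,\ w\notin W\}.
\]
Here $K$ is the set of uncleared high-risk members of the pool, and $W$ is the set of $w$ that make some member positive. Write $k=|K|$ and $\pi=\Pr(\mathcal N\mid\mathcal C)$.

\paragraph{Tokens.}
A \emph{token} is an earlier test $t$, on the path to our node, that had $k_t=2$ and was positive. Let $e_t=\{i,j\}$ be its pair, and let $\omega^{ab}$ denote $\omega$ with $(u_i,u_j)$ replaced by $(a,b)$. Define
\begin{gather*}
\Omega_t=\{\omega\in\mathcal C:\ \omega^{01},\omega^{10}\in\mathcal C,\ \ \omega^{00}\text{ reaches test }t\text{ and is negative there}\},\\
v_t=\frac{q^2}{1+q}\Pr(\Omega_t\mid\mathcal C).
\end{gather*}
If $\omega\in\Omega_t$, then $i$ and $j$ are uncleared, so $\omega^{11}\in\mathcal C$, whereas $\omega^{00}\notin\mathcal C$. Thus $\Omega_t$ is a disjoint union of triples $\{\omega^{01},\omega^{10},\omega^{11}\}$. Each of $\omega^{01}$ and $\omega^{10}$ carries the fraction $q/(1+q)$ of the probability of its triple.

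Call the token \emph{touched} if $|e_t\cap K|=1$, and in that case put $d_t=q\Pr(\mathcal N\cap\Omega_t\mid\mathcal C)$.

\paragraph{A packing inequality.}
We claim that
\begin{equation}\label{pack}
\pi+\sum_{t\text{ touched}}d_t\le q^k .
\end{equation}
For a configuration $\omega$ with $u=0$ on $K$, let its \emph{cube} consist of the configurations obtained by changing $u$ freely on $K$. The cube has probability $\Pr(\omega)/q^k$, and different such $\omega$ have disjoint cubes. The cubes of the members of $\mathcal N$ lie in $\mathcal C$.

Now let $t$ be touched, with $i\in K$ and $j\notin K$, and let $\omega\in\mathcal N\cap\Omega_t$. Then $\omega=\omega^{01}$. Since $\omega^{10}\in\mathcal C$, the half of the cube of $\omega^{00}$ on which $u_i=1$ lies in $\mathcal C$. Its probability is
\[
\Pr(\omega^{10})/q^{k-1}=q\Pr(\omega)/q^k .
\]
This cube is not one of the previous ones, because $\omega^{00}\notin\mathcal C$. Moreover $\omega^{00}$ determines $t$, as the test at which it leaves the path to our node. It then determines $j$ and $\omega$. All these cubes and half-cubes are therefore disjoint subsets of $\mathcal C$. Adding their probabilities proves \eqref{pack}, and in particular $\pi\le q^k$.

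The argument works for any set $K$ of uncleared individuals and any $W$. Taking $K=\{i\}$ and $W=\emptyset$ gives $d_t=v_t$, so
\[
\sum_{t:\,i\in e_t}v_t\le q-\Pr(u_i=0\mid\mathcal C).
\]
Return to the actual test and let $i\in K$. Raising the other coordinates in $K$ shows that $\Pr(u_i=0\mid\mathcal C)\ge\pi q^{1-k}$. Hence
\begin{equation}\label{local}
\sum_{t:\,i\in e_t}v_t\le q-\pi q^{1-k}\qquad(i\in K).
\end{equation}

\paragraph{Old debts.}
Define the potential of the node as
\[
\Psi=\sum_t\psi(v_t),\qquad \psi(v)=(v-q+\theta)_+ .
\]
On $[0,\infty)$ the function $\psi$ is non-negative, non-decreasing, convex, $1$-Lipschitz and superadditive, and $\psi(0)=0$.

If a token is not touched, the members of each of its triples give the same outcome in the next test. The triple then survives at the corresponding child, so $v_t$ keeps its expectation. By convexity, $\psi(v_t)$ does not decrease in expectation.

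If the token is touched, a triple is destroyed when its member with $u_i=0$, $i\in K$, lies in $\mathcal N$, and survives otherwise. So $v_t$ decreases in expectation by
\[
\frac{q^2}{1+q}\cdot\frac{1+q}{q}\Pr(\mathcal N\cap\Omega_t\mid\mathcal C)=d_t .
\]
By Jensen's inequality, $\psi(v_t)$ decreases in expectation by at most $d_t$. It also cannot decrease by more than $\psi(v_t)$.

We sum the first bound using \eqref{pack}, and the second using \eqref{local} and superadditivity. The old tokens together lose in expectation at most
\[
\min\bigl\{q^k-\pi,\;k(\theta-\pi q^{1-k})_+\bigr\}.
\]

\paragraph{New debt.}
If $k=2$, a positive outcome creates a token with one triple for each member of $\mathcal N$. Given $\mathcal C$, these triples have probability $\pi(1-q^2)/q^2$. So the new token has $v=\pi(1-q)/(1-\pi)$. Its expected contribution to $\Psi$ is
\[
(1-\pi)\psi(v)=\bigl(1-q-(1-\theta)(1-\pi)\bigr)_+ .
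\]
Writing $\Psi'$ for the potential after the test, we have shown that
\begin{equation}\label{step}
k\pi\le g_k(\pi)+s\,\E(\Psi'-\Psi\mid\mathcal C).
\end{equation}

\paragraph{Conclusion.}
At the root $\Psi=0$. Suppose that $\omega\in\Omega_t$ at a leaf. Since $\omega^{00}$ is negative at test $t$, we have $u_i'=u_j'=0$. Then $\omega^{01}$ and $\omega^{10}$ reach the same leaf with different statuses, contradicting correctness. So $\Psi=0$ at every leaf. Summing \eqref{step} along the run and using \eqref{laws} proves the lemma. \qed
\end{proof}

\subsection{Risks at Least $\gamma$}

\begin{proposition}\label{golden}
If all $x_i\ge\gamma$, every correct finite deterministic algorithm satisfies
\[
\E\sum_t\max(\pi_t,1-\pi_t)\ge Q .
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{debt} with $q=1-\gamma$, $\theta=1/2$ and $s=2$. Note that $q^2=1-q$. We have $g_0=0$, and for $\pi\le q^k$,
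\begin{align*}
g_1(\pi)&\le\pi+(1-2\pi)_+=\max(\pi,1-\pi),\\
g_2(\pi)&\le2\pi+2(q^2-\pi)-2(1-q)+(1-\pi)=1-\pi,\\
g_k(\pi)&\le k\pi+2(q^k-\pi)\le(k+1)q^k-\pi\le1-\pi\qquad(k\ge3).
\end{align*}
The last step holds because $(k+1)q^k$ decreases for $k\ge3$, and $4q^3=4(\sqrt5-2)<1$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{t1}]
The upper bound is Proposition~\ref{upper}. Applying \eqref{tangent} to $\pi$ and to $1-\pi$ gives $L-h(\pi)\ge\ell\max(\pi,1-\pi)$. Summing over the tests of an optimal algorithm, and using \eqref{laws} and Proposition~\ref{golden}, we obtain \eqref{dual} for every $r\in[1/2,3/4]$.

Now let $r$ be the level, and replace each $q_i$ by $q_i'=\max(q_i,r)\le1-\gamma$. By Lemma~\ref{mono}, this does not increase $\OPT$. Since $h(r)+\ell r=L$,
\[
h(q_i')+\ell q_i'=Lq_i'/r-\kappa_r(q_i).
\]
Inequality \eqref{dual} for the new population thus gives $\OPT\ge\sum_iq_i'/r+S/L$. Either $S=0$, or $r=1/2$ and $L=1$. In both cases the right side is $F$. \qed
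\end{proof}

\subsection{Risks Above $1/4$}

\begin{proof}[of Theorem~\ref{t2}]
The upper bound is again Proposition~\ref{upper}. We may assume $x\le1/2$. Put $q=1-x<3/4$. Because $x>1/4$, we can choose $\theta\in(27/64,1/2)$ with $(1-\theta)^2<x$. Apply Lemma~\ref{debt} with
\[
s=\frac1{x-(1-\theta)^2}.
\]

Suppose that $\theta\le\pi\le q^k$. Then $k\le2$, since $q^3<27/64$. The minimum in $g_k$ vanishes, and for $k=2$ the subtracted term is at least $1$. Hence $g_k(\pi)\le\pi$.

Suppose instead that $\pi<\theta$ and $\pi\le q^k$. Then $g_k(\pi)\le kq^k+s\le2+s$, while $D(\pi\|r)\ge D(\theta\|\frac12)=1-h(\theta)$ for all $r\ge1/2$.

Choose $r_x\in(1/2,3/4]$ so that $(2+s)\ell\le1-h(\theta)$ for all $r\in[1/2,r_x]$. For such $r$, \eqref{tangent} gives $L-h(\pi)\ge\ell g_k(\pi)$ in both cases. Summing over tests proves \eqref{dual} for every $r\in[1/2,r_x]$ and every background. If the level is at most $r_x$, then $\OPT\ge F$ follows exactly as in Theorem~\ref{t1}, since the numbers $q_i'$ are at most $q$. \qed
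\end{proof}

\subsection{Risk $1/4$}

\begin{proof}[of Theorem~\ref{t3}]
The upper bound is Proposition~\ref{upper2}. For the lower bound we may assume $\delta>0$. Apply Lemma~\ref{debt} with $q=3/4$, $\theta=3/5$ and $s=10/3$. Then $g_0=0$ and
\[
g_1(\tfrac12)=\tfrac12+\tfrac{10}3\cdot\tfrac1{10}=\tfrac56,\qquad
g_2(\tfrac12)=1-\tfrac{10}3\cdot\tfrac1{20}=\tfrac56 .
\]
Both $g_1$ and $g_2$ are Lipschitz. For $k\ge3$ we have $\pi\le27/64$ and $g_k(\pi)\le2+s$. So there is an absolute constant $C\ge1$ such that, for all $k$, all $\pi\le q^k$ and all $\varepsilon>0$,
\[
g_k(\pi)\le\tfrac56+C\,|\pi-\tfrac12|\le\tfrac56+C\varepsilon+\tfrac C\varepsilon\bigl(1-h(\pi)\bigr).
\]
The second step uses $(\pi-\frac12)^2\le1-h(\pi)$. Summing over the tests of an optimal algorithm gives
\[
\tfrac34n\le\bigl(\tfrac56+C\varepsilon\bigr)H+\bigl(\tfrac56+C\varepsilon+\tfrac C\varepsilon\bigr)(\OPT-H).
\]
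Take $\varepsilon=\delta/(2C)$. Since $H=(9/10-\delta)n$, the first term on the right is at most $3n/4-\delta n/3$. The coefficient of $\OPT-H$ is $O(1/\delta)$, and the bound follows. \qed
\end{proof}

\section{Cut-off Points for the Low-Risk Supply}

\begin{proof}[of Corollary~\ref{cor}]
For $x=1/4$, apply Theorem~\ref{t3}. Let $x>1/4$. If $\rho\ge\rho^\star(x)$, then $F\le\max(H,2Q)=H+o(n)$, and Proposition~\ref{upper} applies.

If $\rho<\rho^\star(x)$, then $H/Q$ tends to a limit smaller than $2$. As $r\downarrow1/2$, the ratio $\ell/(L-1)$ tends to $2$. Fix $r\in(1/2,r_x]$ for which this ratio exceeds the limit of $H/Q$. The proof of Theorem~\ref{t2} established \eqref{dual} for this $r$ and every background. Therefore
\[
\OPT-H\ge\frac{\ell Q-(L-1)H}{L},
\]
which is eventually at least a positive constant times $n$. \qed
\end{proof}

We can also price the $99\%$ target of \cite{brier}. For a common risk $x\in[\gamma,1/2)$ we have $H=Fh(r)$, so no algorithm has efficiency above $h(r)$. Efficiency $99\%$ forces $r\le0.5588\ldots$, which means
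\[
H_0/n\ge1.7716\ldots\times(1-x)-h(x).
\]
This holds for every background, and is asymptotically sharp when $\Delta=o(n)$. The table gives rounded values, in bits of background entropy per high-risk individual.
\[
\begin{array}{l|ccc}
\text{Risk }x&\quad\gamma\quad&\quad0.40\quad&\quad0.42\quad\\\hline
\text{Supply needed for }99\%\ &0.136&0.092&0.046\\
\text{Supply needed for }100\%\ &0.277&0.229&0.179
\end{array}
\]
For example, with risks of $40\%$ and $1\%$, efficiency $99\%$ is impossible with fewer than $1.13$ low-risk individuals per high-risk one.

\begin{remark}
Both risk thresholds are sharp. For a common risk $x<\gamma$ and $N=0$ we have $F=n$, but Ungar \cite{ungar} showed that pooling then beats individual testing. So $\gamma$ cannot be lowered in Theorem~\ref{t1}. At $x=1/4$, a level slightly above $1/2$ gives $F=H/h(r)$ with $H$ close to $3n/2$, whereas Theorem~\ref{t3} gives $\OPT\le H+O(\Delta)$. So Theorem~\ref{t2} fails at $x=1/4$.
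\end{remark}

\section{Open Questions}

\begin{itemize}
\item For $1/4<x<\gamma$, we determine the optimum only when the supply is close to or above $\rho^\star(x)$. Is it attained for smaller supplies by combining topped-up single and pairwise tests?
\item What is the critical supply for $x<1/4$? Does it have further jumps, where larger groups of high-risk individuals become usable in balanced tests?
\item At a fixed background risk, our bounds differ by $O(1)$ tests per background positive. When can this gap be removed?
\item In $\mathcal B_1$, a high-risk individual in a positive pool waits for the end of the round. How does the critical supply change under a deadline?
\end{itemize}

\end{document}
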